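# The Sharp Order of Conservatism of Polynomial Parameter-Dependent Lyapunov Functions for Rate-Bounded Discrete-Time LPV Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider discrete-time linear systems that depend affinely on $m$ parameters, each of which ranges in $[-1,1]$ and changes by at most $\nu\in(0,1]$ per step. We compare the true decay rate with the best rate certified by a Lyapunov function $x^\top\mathcal K(p)x$, where $\mathcal K$ is a polynomial of degree at most $d$. In the worst case over systems of all state dimensions, the ratio of the two rates is
$$\max\bigl\{1,\;((d+1)\nu)^{-m/(m+1)}\bigr\},$$
up to constants that depend only on $m$. Hence, affine Lyapunov matrices have the same worst-case order of conservatism as constant ones, and a degree of order $1/\nu$ is necessary and sufficient for a bounded loss. The lower bound holds for every relaxation of the Lyapunov inequality. Up to a logarithmic factor, it extends to Lyapunov functions that are polynomial in the parameters but not quadratic in the state.

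## I. Introduction

A bound on the rate of variation of the parameters is valuable information in the analysis of *linear parameter-varying* (LPV) systems. It is usually exploited through a parameter-dependent Lyapunov function $x^\top\mathcal K(p)x$. Tests in terms of *linear matrix inequalities* (LMIs) have been derived from 1) affine $\mathcal K$ with partial-convexity arguments [1], [2]; 2) slack variables [3], [4]; 3) polynomial $\mathcal K$ [5], [6]; and 4) partitions of the parameter set [7]. In particular, Cox, Weiland, and Tóth [1] use affine $\mathcal K$ to certify a decay rate in *discrete time* (DT), and they propose quadratic dependence on $p$ as a next step. Such tests are mostly compared on examples. This leaves open how much a better relaxation or a higher degree can achieve.

For time-invariant parameters, polynomials of unrestricted degree are lossless [8], while affine ones are not [9]. For rate-bounded parameters, the continuous-time converse theorem in [10] provides parameter-dependent norms, but no polynomial structure. The closest quantitative results concern switched systems with $n$ states and $N$ modes. There, a common quadratic Lyapunov function loses at most a factor $\min\{\sqrt n,\sqrt N\}$ in decay rate [11], [12]. Factors that depend on $n$ are known for multiple quadratic functions and for constrained switching [13], [14]. Moreover, no fixed complexity suffices for exactness in several common classes of Lyapunov functions [15]. These results do not relate the degree in $p$ to the rate bound, and to our knowledge the order of this trade-off has not been determined, even for one parameter.

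This paper determines it for DT systems with affine dependence, a parameter box, and a common normalized rate bound $\nu\le1$. The main contribution is the worst-case loss over all state dimensions, for every degree $d$ and every $\nu$, up to constants that depend only on the number $m$ of parameters. The upper bound rests on two facts that hold for each individual system. First, degree $d$ certifies, up to a constant, the true decay rate under the rate bound $1/(d+1)$. Second, enlarging the rate bound from $\nu$ to $\mu$ multiplies the true rate by at most a constant times $(\mu/\nu)^{m/(m+1)}$. The matching lower bound comes from explicit systems, built from representations of the linear group, whose frozen system matrices are all nilpotent.

Section II introduces the system class, and Section III states the main result. The upper and lower bounds are proven in Sections IV and V. Section VI treats an example with three states, and Section VII concludes the paper.

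## II. Linear parameter-varying systems

### A. LPV state-space representation

We study the system
$$x(t+1)=\mathcal A(p(t))x(t),\qquad \mathcal A(p)=A_0+\sum_{i=1}^mA_ip_i,\tag{1}$$
with $m\ge1$ and $A_i\in\mathbb R^{n\times n}$, under the following assumption.

**A1** For all $t$, $p(t)\in\mathbb P=[-1,1]^m$ and $p(t+1)-p(t)\in\mathbb V=[-\nu,\nu]^m$, where $0<\nu\le1$.

Sequences that satisfy A1 are called *$\nu$-admissible*. For any sequence $\mathbf p=(p(1),\dots,p(T))$ in $\mathbb R^m$, put
$$\Phi(\mathbf p)=\mathcal A(p(T))\cdots\mathcal A(p(1)).$$
Let $M_T(\nu)$ be the maximum of $\|\Phi(\mathbf p)\|$ over the $\nu$-admissible sequences of length $T$. It is submultiplicative in $T$, so the *true decay rate*
$$\rho(\nu)=\lim_{T\to\infty}M_T(\nu)^{1/T}$$
exists. The system is uniformly exponentially stable if and only if $\rho(\nu)<1$.

### B. Notation

Throughout,
$$s=m+1,\qquad\theta=\frac m{m+1}.$$
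The letters $c$ and $C$ denote positive constants that depend only on $m$ and may change between occurrences. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_{\rm F}$ for the Frobenius norm, and $|\gamma|$ for the sum of the entries of an integer vector $\gamma$. The standard basis of $\mathbb C^s$ is $e_0,\dots,e_m$, its sum is $\mathbf 1$, and $\phi(p)=(1,p_1,\dots,p_m)^\top$. Degrees are total degrees unless stated otherwise.

## III. Certified decay rates

**Definition 1 (Certified rate).** A symmetric matrix function $\mathcal K$ *certifies the rate* $\alpha>0$ if $\mathcal K\succ0$ on $\mathbb P$ and
$$\mathcal A^\top(p)\mathcal K(p+r)\mathcal A(p)\preceq\alpha^2\mathcal K(p)\tag{2}$$
for all $(p,r)\in\mathbb P\times\mathbb V$ with $p+r\in\mathbb P$. The infimum of the rates certified by polynomials of degree at most $d$ is $\alpha_d(\nu)$.

Iterating (2) gives $\rho(\nu)\le\alpha_d(\nu)$. Both quantities scale linearly with $\mathcal A$, so we do not require them to be less than one.

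**Definition 2 (Worst-case conservatism).** $\Gamma_d(\nu)$ is the least $\Gamma$ such that $\alpha_d(\nu)\le\Gamma\rho(\nu)$ for all systems (1) with $m$ parameters and any state dimension.

**Theorem 1 (Sharp order of conservatism).** *For all $m\ge1$, $d\ge0$, and $0<\nu\le1$,*
$$c\,\max\{1,((d+1)\nu)^{-\theta}\}\le\Gamma_d(\nu)\le C\,\max\{1,((d+1)\nu)^{-\theta}\}.$$

*Proof.* We use Theorems 2–4 below. Let $W=\min\{\lfloor d/2\rfloor+1,\lfloor1/\nu\rfloor\}$. Then $2W-2\le d$, $\nu\le1/W$, and $W\nu\ge\frac12\min\{1,(d+1)\nu\}$. Theorems 2 and 3 give
$$\alpha_d(\nu)\le\alpha_{2W-2}(1/W)\le C\rho(1/W)\le C(W\nu)^{-\theta}\rho(\nu).$$
The lower bound follows from Theorem 4 and $\Gamma_d(\nu)\ge1$. ∎

Thus, for any sufficiently large prescribed loss $\Gamma$, the least degree that guarantees it has $d+1$ of order $\max\{1,\Gamma^{-1-1/m}/\nu\}$. For affine dependence, the limitation is not confined to the worst case.

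**Lemma 1 (Affine versus constant dependence).** *Every system (1) satisfies $\alpha_0(\nu)\le3\alpha_1(\nu)$.*

*Proof.* Let an affine $\mathcal K$ certify $\alpha$, and put $|x|_p=(x^\top\mathcal K(p)x)^{1/2}$. Then $|x|_p^2+|x|_{-p}^2=2|x|_0^2$. From (2) with $r=0$ and $\mathcal A(p)=2\mathcal A(0)-\mathcal A(-p)$, we obtain
$$|\mathcal A(p)x|_p\le\alpha|x|_p,\qquad|\mathcal A(p)x|_{-p}\le\alpha|x|_{-p}+2\sqrt2\,\alpha|x|_0 .$$
The triangle inequality in $\mathbb R^2$ yields $|\mathcal A(p)x|_0\le3\alpha|x|_0$. Hence, $\mathcal K(0)$ certifies $3\alpha$. ∎

**Remark 1.** The test in [1, Thm. 3] searches for affine solutions of (2), and its partial-convexity constraints hold trivially for constant $\mathcal K$. Any valid affine test that accepts all constant solutions returns a rate between $\alpha_1(\nu)$ and $\alpha_0(\nu)$. A better relaxation can therefore gain at most a factor three, and the worst-case loss remains of order $\nu^{-\theta}$.

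## IV. Sufficiency of a given degree

### A. Removal of sparse jumps

The product $\Phi(\mathbf p)$ is affine in each $p(t)$. Bounds on slow sequences can therefore be extended to other sequences by two classical estimates.

**Lemma 2 (Extrapolation).** *Let $F$ be a polynomial with real matrix coefficients.*

*(i) If $F$ has one variable and degree at most $N$, and $\|F\|\le M$ on $[-\epsilon,\epsilon]$ with $0<\epsilon\le1$, then $\|F\|\le(2/\epsilon)^NM$ on $[-1,1]$.*

*(ii) If $F$ has $m$ variables and degree at most $N$, and $\|F\|\le M$ on $[0,1]^m$, then the norms of its coefficients sum to at most $11^{mN}M$.*

*Proof.* See Appendix A. ∎

The next lemma shows that one arbitrary jump every $W$ steps is no more harmful, up to a constant per step, than variation at rate $1/W$.

**Lemma 3 (Sparse jumps).** *Let $W\ge1$ and $T=NW$ with integers $W,N$. Suppose that $\|p(t)\|_\infty\le4$ for all $t$, and that $\|p(t+1)-p(t)\|_\infty\le3/W$ unless $W$ divides $t$. Then*
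$$\|\Phi(\mathbf p)\|\le2^{25T}M_T(1/W).$$

*Proof.* Write $t=bW+i$ with $0\le b<N$ and $1\le i\le W$. Let $J_0=0$ and $J_b=p(bW+1)-p(bW)$ for $b\ge1$, so that $\|J_b\|_\infty\le8$. Put $l=\lfloor\log_2W\rfloor$ and $\chi_k(i)=\max\{0,1-2^{-k}i\}$, and define
$$\psi_0(t)=p(t)-\chi_l(i)J_b,\qquad\psi_k(t)=(\chi_k(i)-\chi_{k-1}(i))J_b,\quad1\le k\le l.$$
Since $\chi_0(i)=0$, we have $\mathbf p=\psi_0+\dots+\psi_l$. All bounds on sequences below are in the maximum norm.

The sequence $\psi_0$ is bounded by $12$. Its increment from $bW$ to $bW+1$ is $2^{-l}J_b$, and all its increments are at most $3/W+8\cdot2^{-l}\le19/W$.

For $k\ge1$, the function $\chi_k-\chi_{k-1}$ is a tent on $[0,2^k]$ with slopes $\pm2^{-k}$. Hence, $\psi_k$ is bounded by $4$ and its increments, including those between blocks, are at most $8\cdot2^{-k}$. It is nonzero at no more than $N2^k\le2^{k-l}T$ instants.

Let $|z_0|\le1/38$ and $|z_k|\le4^{k-l}/64$ for $k\ge1$. Then $\sum_kz_k\psi_k$ is bounded by $12/38+1/12<1$, and its increments are at most $1/(2W)+2^{-l}/4\le1/W$. Therefore,
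$$F(z)=\Phi\Bigl(\sum_kz_k\psi_k\Bigr)$$
has norm at most $M_T(1/W)$ for these $z$. Its degree is at most $T$ in $z_0$ and at most $2^{k-l}T$ in $z_k$ for $k\geq1$. Applying Lemma 2(i) to each variable gives
$$\|F(1,\dots,1)\|\le76^T\prod_{k=1}^l2^{(7+2(l-k))2^{k-l}T}\,M_T(1/W).$$
The claim follows from $\sum_{i\ge0}(7+2i)2^{-i}=18$. ∎

### B. Construction of the Lyapunov function

**Theorem 2 (Converse theorem with a degree bound).** *For every system (1) and every integer $W\ge1$,*
$$\alpha_{2W-2}(1/W)\le2^{25}\,3^{m/2}s\,\rho(1/W).$$

*Proof.* We first find a constant Lyapunov matrix for blocks of $W$ steps, by the sum-of-products argument underlying [12]. We then convert it to a one-step certificate. Put $\mu=1/W$, fix $\beta>2^{25}\rho(\mu)$, and let
$$U_t=\{\mathbf u\in(\mathbb R^m)^t:\ \|u(1)\|_\infty\le\mu,\ \|u(i+1)-u(i)\|_\infty\le3\mu\text{ for }i<t\}.$$
We write $p+\mathbf u$ for the sequence with entries $p+u(i)$.

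*Part i.* Consider the compact set $\mathcal H=\{\Phi(p+\mathbf u):p\in\mathbb P,\ \mathbf u\in U_W\}$. We claim that some $P\succeq I$ satisfies
$$H^\top PH\preceq(s\beta)^{2W}P\qquad\text{for all }H\in\mathcal H.\tag{3}$$

The span of $\mathcal H$ has dimension $N\le s^W$, since it lies in the span of the products $A_{i_1}\cdots A_{i_W}$. If $N=0$, take $P=I$. Otherwise, choose $H_1,\dots,H_N\in\mathcal H$ that maximize the absolute determinant in this span. By Cramer's rule, each $H\in\mathcal H$ is a combination of the $H_i$ with coefficients in $[-1,1]$. Define
$$P=\sum_{k\ge0}(N\beta^{2W})^{-k}\sum_{i_1,\dots,i_k}(H_{i_1}\cdots H_{i_k})^\top(H_{i_1}\cdots H_{i_k}).$$
The sequences that define $\mathcal H$ are bounded by $4$, so Lemma 3 applies to their concatenations. The $k$-th term thus has norm at most $(2^{25}/\beta)^{2kW}M_{kW}(\mu)^2$, and the series converges. By construction, $P\succeq I$ and $\sum_iH_i^\top PH_i\preceq N\beta^{2W}P$. The Cauchy–Schwarz inequality gives $H^\top PH\preceq N\sum_iH_i^\top PH_i$, which proves (3).

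*Part ii.* Put $\mathcal K_0=P$ and, for $t\ge1$,
$$\mathcal K_t(p)=(2\mu)^{-mt}\int_{U_t}\Phi^\top(p+\mathbf u)\,P\,\Phi(p+\mathbf u)\,\mathrm d\mathbf u .$$
This polynomial has degree at most $2t$ and is positive semi-definite on $\mathbb R^m$. For $X\succeq0$, Jensen's inequality gives
$$\mathcal A^\top(p)X\mathcal A(p)\preceq(2\mu)^{-m}\int_{\|u_0\|_\infty\le\mu}\mathcal A^\top(p+u_0)X\mathcal A(p+u_0)\,\mathrm du_0 .$$
If $\|u_0\|_\infty,\|r\|_\infty\le\mu$ and $\mathbf u\in U_t$, then $(u_0,r+\mathbf u)\in U_{t+1}$. Taking $X=\mathcal K_t(p+r)$ and enlarging the domain of integration, we find
$$\mathcal A^\top(p)\mathcal K_t(p+r)\mathcal A(p)\preceq\mathcal K_{t+1}(p),\qquad t\ge0 .$$

Let $\alpha=3^{m/2}s\beta$. The volume of $U_W$ is at most $(6\mu)^{mW}$, so (3) implies $\mathcal K_W(p)\preceq\alpha^{2W}\mathcal K_0$ on $\mathbb P$. Hence, the polynomial $\mathcal K=\sum_{t=0}^{W-1}\alpha^{-2t}\mathcal K_t\succeq I$, of degree at most $2W-2$, satisfies
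$$\mathcal A^\top(p)\mathcal K(p+r)\mathcal A(p)\preceq\alpha^2\sum_{t=1}^{W}\alpha^{-2t}\mathcal K_t(p)\preceq\alpha^2\mathcal K(p)$$
for $p\in\mathbb P$ and $\|r\|_\infty\le\mu$. Finally, let $\beta$ decrease to $2^{25}\rho(\mu)$. ∎

**Remark 2.** The condition $p+r\in\mathbb P$ was not used. Theorem 1 therefore also holds if (2) is imposed on all of $\mathbb P\times\mathbb V$, as in [1].

### C. Change of the rate bound

Contracting a sequence towards one point and extrapolating would cost a factor of order $\mu/\nu$ per step. The exponent improves when we can choose among the $m+1$ vertices of a simplex.

**Theorem 3 (Dependence on the rate bound).** *For every system (1) and $0<\nu\le\mu\le1$,*
$$\rho(\mu)\le C(\mu/\nu)^{\theta}\rho(\nu).$$

*Proof.* Let $a_0=0$, let $a_1,\dots,a_m$ be the unit vectors of $\mathbb R^m$, and let $\bar a$ be the centroid of these $s$ points. The barycentric coordinates $b_0(p)=1-\sum_ip_i$ and $b_k(p)=p_k$, $k\geq1$, satisfy $\mathcal A(p)=\sum_kb_k(p)\mathcal A(a_k)$.

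Take a $\mu$-admissible $\mathbf p$ of length $T$. For a scalar $|y|\le1/(2s^2)$, put $q(t)=\bar a+y(p(t)-\bar a)$ and $b_{k,t}=b_k(q(t))$. Since $|b_k-1/s|\le s$ on $\mathbb P$, we have $b_{k,t}\ge1/(2s)$. Also $|b_{k,t+1}-b_{k,t}|\le\mu/(2s)$, so
$$(1+\mu)^{-1}\le b_{k,t+1}/b_{k,t}\le1+\mu.\tag{4}$$
With the factors ordered as in $\Phi$, define
$$F(z)=\prod_{t=1}^T\Bigl(\sum_{i=0}^mz_ib_{i,t}\mathcal A(a_i)\Bigr)=\sum_{|\gamma|=T}F_\gamma z^\gamma .$$
Then $\Phi(\mathbf q)=\sum_\gamma F_\gamma$.

Let $\epsilon=\nu/(6s\mu)$. Fix $k$, and take $z_k=1$ and $z_i\in[0,\epsilon]$ for $i\ne k$. The $t$-th factor of $F(z)$ equals $\sigma_t\mathcal A(w(t))$, where
$$\sigma_t=\sum_iz_ib_{i,t}\in\Bigl[\frac1{2s},1\Bigr],\qquad\omega_{i,t}=\frac{z_ib_{i,t}}{\sigma_t},\qquad w(t)=a_k+\sum_{i\ne k}\omega_{i,t}(a_i-a_k).$$
The point $w(t)$ lies in the simplex, and hence in $\mathbb P$. The bounds (4) also hold for $\sigma_{t+1}/\sigma_t$, so $|\omega_{i,t+1}-\omega_{i,t}|\le3\mu\,\omega_{i,t}$. As $\sum_{i\ne k}\omega_{i,t}\le2s\epsilon$, it follows that
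$$\|w(t+1)-w(t)\|_\infty\le6s\epsilon\mu=\nu .$$
Thus $\|F(z)\|\le M_T(\nu)$, and Lemma 2(ii), applied in the variables $z_i/\epsilon$, gives
$$\sum_\gamma\epsilon^{T-\gamma_k}\|F_\gamma\|\le11^{mT}M_T(\nu).$$

Every $\gamma$ has an entry $\gamma_k\ge T/s$, for which $T-\gamma_k\le\theta T$. Summing over $k$ therefore yields
$$\|\Phi(\mathbf q)\|\le s\,11^{mT}\epsilon^{-\theta T}M_T(\nu).$$
Finally, $\Phi(\mathbf q)$ has degree at most $T$ in $y$ and equals $\Phi(\mathbf p)$ at $y=1$. By Lemma 2(i),
$$M_T(\mu)\le s\,(4s^2\,11^m\epsilon^{-\theta})^TM_T(\nu).$$
Taking $T$-th roots and letting $T\to\infty$ completes the proof. ∎

## V. Necessity of a high degree

### A. A family of systems

We use the following standard facts on representations of $\mathrm{GL}_s(\mathbb C)$, see [16, Lectures 6, 15, and 25]. Let $\kappa=(\kappa_0\ge\dots\ge\kappa_m\ge0)$ be an integer vector.

**R1** The irreducible representation with highest weight $\kappa$ is a subspace $S_\kappa\subset(\mathbb C^s)^{\otimes|\kappa|}$, spanned by real tensors, on which $g$ acts as $\pi_\kappa(g)=g^{\otimes|\kappa|}$. Its dimension is $\prod_{a<b}(\kappa_a-\kappa_b+b-a)/(b-a)$. Its restriction to $\mathrm{SU}(s)$ is unitary and irreducible. These restrictions are inequivalent for different $\kappa$ with equal $|\kappa|$.

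**R2** Let $E_{ab}$ be the Lie algebra action of $e_ae_b^\top$, so that $E_{ab}^*=E_{ba}$. The space $S_\kappa$ is the orthogonal sum of weight spaces, on which $E_{aa}$ acts as $\omega_a$. The vector $\kappa$ is a weight, and each weight has the form
$$\omega=\kappa-\sum_{a=0}^{m-1}n_a(e_a-e_{a+1}),\qquad n_a\in\mathbb Z_{\ge0}.$$
The Casimir operator $\sum_{a,b}E_{ba}E_{ab}$ acts as the scalar
$$\operatorname{cas}(\kappa)=\|\kappa\|^2+\sum_{a<b}(\kappa_a-\kappa_b).$$

**R3** (Pieri's rule) If $\kappa_a-\kappa_{a+1}\ge d$ for all $a<m$, then $S_\kappa\otimes\mathrm{Sym}^d\mathbb C^s$ is the orthogonal sum of one copy of each $S_{\kappa+\gamma}$ with $\gamma\in\mathbb Z_{\ge0}^s$ and $|\gamma|=d$.

**R4** $S_{\kappa+\mathbf 1}$ is isomorphic to $\det\otimes S_\kappa$.

The isomorphisms in R3 and R4 solve real linear equations and, by Schur's lemma, are multiples of isometries on each irreducible summand. We choose them real and isometric.

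We call $\sum_an_a=\sum_aa(\omega_a-\kappa_a)$ the *depth* of the weight $\omega$. A vector has depth at most $D$ if all its weight components do. The isomorphism in R4 preserves depth.

For strictly decreasing $\kappa$, let $\Pi_k$ be the orthogonal projection of $S_\kappa\otimes\mathbb C^s$ onto the copy of $S_{\kappa+e_k}$. Define
$$B_{\kappa,k}(v):S_\kappa\to S_{\kappa+e_k},\qquad B_{\kappa,k}(v)x=\Pi_k(x\otimes v).$$
Given $d\ge0$, set
$$D=s^3(d+1),\qquad j=112s^2D,\qquad\lambda=j\,(m,m-1,\dots,0).$$
Let $\lambda^0=\lambda$ and $\lambda^{k+1}=\lambda^k+e_k$, so that $\lambda^{m+1}=\lambda+\mathbf 1$. Consider the orthogonal sum
$$\mathbb X=S_{\lambda^0}\oplus\dots\oplus S_{\lambda^m},\qquad\pi=\pi_{\lambda^0}\oplus\dots\oplus\pi_{\lambda^m}.$$
Let $\hat{\mathcal A}(v)$ map the $k$-th summand to the next one by $B_{\lambda^k,k}(v)$, where R4 identifies $S_{\lambda^{m+1}}$ with $S_{\lambda^0}$. Then $\hat{\mathcal A}$ is linear in $v$, $\|\hat{\mathcal A}(v)\|\le\|v\|$, and
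$$\hat{\mathcal A}(gv)\,\pi(g)=\pi(g)\,\hat{\mathcal A}(v)\qquad\text{whenever }\det g=1.\tag{5}$$

**Definition 3 (The system $\Sigma_d$).** $\Sigma_d$ is the system (1) with $\mathcal A(p)=\hat{\mathcal A}(\phi(p))$, written in a real orthonormal basis of $\mathbb X$.

Nonvanishing of compositions of such Pieri maps is known in commutative algebra, where it goes back to Olver, see [17]. We need a quantitative estimate.

**Lemma 4 (Gain near the highest weight).** *Let $\kappa=\lambda+\gamma$ with $\gamma\in\mathbb Z^s_{\ge0}$ and $|\gamma|\le D$. If $x\in S_\kappa$ has depth at most $D'\le D$, then, for every $k$, the vector $B_{\kappa,k}(\mathbf 1)x$ has depth at most $D'+m$ and norm at least $\|x\|/2$.*

*Proof.* See Appendix B. ∎

### B. True and certified rates

**Theorem 4 (Lower bound).** *The system $\Sigma_d$ has at most $C(d+1)^{m(m+1)/2}$ states and the following properties.*

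*(i) For every $\nu\in(0,1]$, $\rho(\nu)\le C((d+1)\nu)^\theta$.*

*(ii) If $\alpha>0$ and a polynomial $\mathcal K$ of degree at most $d$ satisfy*
$$\mathcal K(p)\succ0,\qquad\mathcal A^\top(p)\mathcal K(p)\mathcal A(p)\preceq\alpha^2\mathcal K(p)\qquad\text{for all }p\in\mathbb P,\tag{6}$$
*then $\alpha\ge c$. In particular, $\alpha_d(\nu)\ge c$ for every $\nu$.*

*Proof.* The number of states follows from R1.

*Part i.* For $\bar p\in\mathbb R^m$ and $h>0$, the matrix
$$g_{\bar p}=h^{-\theta}\begin{bmatrix}1&0\\ \bar p&hI\end{bmatrix}$$
has determinant one, and $\phi(\bar p+hu)=h^\theta g_{\bar p}\phi(u)$. By (5),
$$\mathcal A(\bar p+hu)=h^\theta\,\pi(g_{\bar p})\,\mathcal A(u)\,\pi(g_{\bar p})^{-1}.\tag{7}$$

Take $h=j\nu$ and split a $\nu$-admissible sequence of length $Nj$ into $N$ blocks of length $j$. Let $\bar p_b$ be the first entry of block $b$, and put $G_b=\pi(g_{\bar p_b})$. Each entry of this block is $\bar p_b+hu$ with $u\in\mathbb P$, and $\|\mathcal A(u)\|\le\sqrt s$. Hence,
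$$\Phi(\mathbf p)=h^{\theta Nj}\,(G_N\Psi_NG_N^{-1})\cdots(G_1\Psi_1G_1^{-1}),\qquad\|\Psi_b\|\le s^{j/2}.$$
Since $\|\bar p_{b+1}-\bar p_b\|_\infty\le h$, the matrix
$$g_{\bar p_{b+1}}^{-1}g_{\bar p_b}=\begin{bmatrix}1&0\\ (\bar p_b-\bar p_{b+1})/h&I\end{bmatrix}$$
has norm at most $1+\sqrt m$. By R1 and $|\lambda|=jms/2$,
$$\|G_{b+1}^{-1}G_b\|\le(1+\sqrt m)^{|\lambda|+m}\le C^j.$$
The outer factors $G_N$ and $G_1^{-1}$ are bounded independently of $N$ and $\mathbf p$. Taking $Nj$-th roots gives $\rho(\nu)\le C(j\nu)^\theta$, which proves (i).

*Part ii.* Let $\tau=s(d+1)$. Condition (6) makes $\mathcal K\mathcal A^\tau$ small when $\alpha$ is small. We show that this is impossible for degree $d$.

By homogenization, there is a nonzero linear map $L:\mathbb X\otimes\mathrm{Sym}^d\mathbb C^s\to\mathbb X$ such that $\hat{\mathcal K}(v)y=L(y\otimes v^{\otimes d})$ satisfies $\hat{\mathcal K}(\phi(p))=\mathcal K(p)$. Put
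$$F(v)=\hat{\mathcal K}(v)\hat{\mathcal A}(v)^\tau,$$
which is homogeneous of degree $d+\tau\le2\tau$. Iterating (6) gives $\|\mathcal K^{1/2}\mathcal A^\tau\|\le\alpha^\tau\|\mathcal K\|^{1/2}$ on $\mathbb P$. Therefore,
$$\|F(\phi(p))\|\le\alpha^\tau\|\mathcal K(p)\|\le\alpha^\tau s^{d/2}\|L\|_{\rm F},\qquad p\in\mathbb P.$$
Lemma 2(ii) bounds the coefficients of $F$, and so
$$\|F(v)\|\le(C\alpha)^\tau\|L\|_{\rm F}\qquad\text{for all }v\in\mathbb C^s,\ \|v\|=\sqrt s.\tag{8}$$

For the reverse estimate, choose $k$ such that the restriction $L_k$ of $L$ to $S_{\lambda^k}\otimes\mathrm{Sym}^d\mathbb C^s$ has $\|L_k\|_{\rm F}^2\ge\|L\|_{\rm F}^2/s$. Let $x\in S_{\lambda^k}$ be a unit vector of depth zero. As $s$ divides $\tau$, the vector $y=\hat{\mathcal A}(\mathbf 1)^\tau x$ lies in $S_{\lambda^k}$. Because $m(\tau+d)\le D$, Lemma 4 applies to these $\tau$ steps and to $d$ further ones. In particular,
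$$\|y\|\ge2^{-\tau}.\tag{9}$$

Decompose $\xi=y\otimes\mathbf 1^{\otimes d}=\sum_\kappa\xi_\kappa$ according to R3, and fix a summand $\kappa=\lambda^k+e_{i_1}+\dots+e_{i_d}$. Composing the projections that add $e_{i_1},\dots,e_{i_d}$ gives an intertwining contraction
$$R:S_{\lambda^k}\otimes(\mathbb C^s)^{\otimes d}\to S_\kappa .$$
Schur's lemma gives $R\xi=R\xi_\kappa$. On the other hand, $R\xi$ results from applying $d$ maps of the form $B_{\kappa',i}(\mathbf 1)$ to $y$. By Lemma 4,
$$\|\xi_\kappa\|\ge\|R\xi\|\ge2^{-\tau-d}\qquad\text{for every summand }\kappa .$$

For $g\in\mathrm{SU}(s)$, write $g\cdot\xi=\pi(g)y\otimes(g\mathbf 1)^{\otimes d}$. By (5),
$$L_k(g\cdot\xi)=F(g\mathbf 1)\pi(g)x .$$
The summands in R3 are irreducible and pairwise inequivalent. Schur orthogonality for the normalized Haar measure thus yields
$$\int_{\mathrm{SU}(s)}\|L_k(g\cdot\xi)\|^2\,\mathrm dg=\sum_\kappa\frac{\|\xi_\kappa\|^2}{\dim S_\kappa}\,\bigl\|L_k|_{S_\kappa}\bigr\|_{\rm F}^2\ \ge\ c^{2\tau}\|L\|_{\rm F}^2,$$
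where we used $\dim S_\kappa\le s^{|\kappa|}\le C^\tau$. By (8), the left-hand side is at most $(C\alpha)^{2\tau}\|L\|_{\rm F}^2$. Hence, $\alpha\ge c/C$. ∎

**Remark 3.** Theorem 3 is sharp for every pair $\nu\le\mu$. Indeed, let $W=\lceil1/\mu\rceil$. For $\Sigma_{2W-2}$, Theorems 2 and 4 give $\rho(\mu)\ge\rho(1/W)\ge c$ and $\rho(\nu)\le C(\nu/\mu)^\theta$.

**Remark 4.** Condition (6) involves only constant scheduling signals. The lower bound therefore also covers Lyapunov matrices of total degree $d$ in any finite number of past and future values of $p$.

### C. Generalization

The same systems limit rational, piecewise polynomial, and non-quadratic Lyapunov functions.

**Theorem 5 (Other classes of Lyapunov functions).** *Let $d\ge0$ and $0<\nu\le1$.*

*(i) Let $\mathcal K$ certify $\alpha$ for $\Sigma_d$. Suppose that, on some cube $\bar p+h\mathbb P\subset\mathbb P$, it is a positive scalar function times a polynomial of degree at most $d$. Then*
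$$\alpha\ge c\,h^\theta((d+1)\nu)^{-\theta}\rho(\nu).$$

*(ii) Consider $\Sigma_{d'}$ with $d'+1=\lceil(d+1)\log_2(8/\nu)\rceil$. Let $V(x,\cdot)$ be a polynomial of degree at most $d$ for each $x$. Suppose that, for some $\eta\ge1$ and $\alpha,\beta_1,\beta_2>0$,*
$$\beta_1\|x\|^\eta\le V(x,p)\le\beta_2\|x\|^\eta,\qquad V(\mathcal A(p)x,p+r)\le\alpha^\eta V(x,p)$$
*for all $x$ and all $(p,r)$ as in Definition 1. Then*
$$\alpha\ge c\,\bigl((d+1)\nu\log_2(8/\nu)\bigr)^{-\theta}\rho(\nu).$$

*Proof. Part i.* The scalar factor cancels in (2) at $r=0$, so we may omit it. By (7), the polynomial $u\mapsto\pi(g_{\bar p})^\top\mathcal K(\bar p+hu)\pi(g_{\bar p})$ satisfies (6) with the rate $\alpha h^{-\theta}$. Both parts of Theorem 4 now give the claim.

*Part ii.* By Theorem 4(i), it suffices to prove $\alpha\ge c$. Let $\tau=s(d'+1)$ and $\bar V(x)=\max_{p\in\mathbb P}V(x,p)$. For $p,p'\in\mathbb P$, the polynomial
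$$z\mapsto V(\mathcal A(p)^\tau x,\ p+z(p'-p))$$
lies between $0$ and $\alpha^{\eta\tau}\bar V(x)$ on $[0,\nu/2]$. Apply Lemma 2(i) in the variable $z-\nu/4$ and evaluate at $z=1$. Since $(8/\nu)^d\le2^\tau$,
$$\bar V(\mathcal A(p)^\tau x)\le(2\alpha)^{\eta\tau}\bar V(x)\qquad\text{for all }p\in\mathbb P.\tag{10}$$

The matrix $\hat{\mathcal A}(\mathbf 1)^\tau$ is block diagonal. As in (9), each block $Y_k$ has norm at least $2^{-\tau}$. For $x=\sum_kx_k$ with $x_k\in S_{\lambda^k}$, identity (5) and Schur orthogonality give
$$\int_{\mathrm{SU}(s)}\|\hat{\mathcal A}(g\mathbf 1)^\tau x\|^2\,\mathrm dg=\sum_k\frac{\|Y_k\|_{\rm F}^2\,\|x_k\|^2}{\dim S_{\lambda^k}}\ge c^{2\tau}\|x\|^2 .$$
By Lemma 2(ii), used as in (8), every real $x$ therefore admits a $p\in\mathbb P$ with $\|\mathcal A(p)^\tau x\|\ge c^\tau\|x\|$. Making this choice $N$ times in succession and applying (10), we obtain $\beta_1c^{\eta\tau N}\le\beta_2(2\alpha)^{\eta\tau N}$. Letting $N\to\infty$ gives $\alpha\ge c/2$. ∎

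## VI. Example

For $m=1$, the two summands of $\mathbb X$ are the binary forms in $(\zeta_0,\zeta_1)$ of degrees $j$ and $j+1$. Up to normalization, the system alternates between multiplication by $\zeta_0+p\zeta_1$ and the derivation $p\,\partial_{\zeta_0}-\partial_{\zeta_1}$. Using these two operations with $j=0$ gives a version of the classical nilpotent pencil that cannot be triangularized, see [18]:
$$\mathcal A(p)=\begin{bmatrix}0&p&-1\\1&0&0\\p&0&0\end{bmatrix}.$$

Let $f_1,f_2,f_3$ be the unit vectors. The matrix $\mathcal A(p)$ maps $f_2$ and $f_3$ to multiples of $f_1$, and $\mathcal A(p+r)\mathcal A(p)f_1=rf_1$. Hence, $\rho(\nu)=\sqrt\nu$.

Now let $V(x,p)=x^\top\mathcal K(p)x$, where $\mathcal K$ is affine and certifies $\alpha$. From $\mathcal A(0)f_1=f_2$ and $\mathcal A(\pm1)f_2=\pm f_1$, we get
$$V(f_2,0)\le\alpha^2V(f_1,0),\qquad V(f_1,\pm1)\le\alpha^2V(f_2,\pm1).$$
Averaging the last two inequalities gives $V(f_1,0)\le\alpha^2V(f_2,0)$, so $\alpha\ge1$. For $\nu=10^{-4}$, the true decay rate is thus $0.01$, yet no affine Lyapunov matrix proves stability.

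In contrast, for any $\alpha>\sqrt\nu$, substitution shows that
$$V(x,p)=\alpha^2x_1^2+(px_2-x_3)^2+(\alpha^4-\nu^2)x_2^2$$
certifies $\alpha$. Quadratic dependence is therefore exact for this system, and Lemma 1 has no analogue for $d=2$. By Theorem 4, a loss of order $\nu^{-1/2}$ returns for every fixed degree once $j$ is a sufficiently large multiple of $d+1$.

## VII. Conclusion

For DT LPV systems with $m$ affine parameters under A1, Lyapunov matrices of degree $d$ lose a factor of order $\max\{1,((d+1)\nu)^{-m/(m+1)}\}$ in decay rate, in the worst case over all state dimensions. Better relaxations can improve an affine test by at most a factor three. Passing to any fixed higher degree can help greatly on individual systems, but it does not change the worst-case order in $\nu$. The constants in Theorem 1 have not been optimized, and their dependence on $m$ remains open. We have not proven upper bounds that match Theorem 5, and we make no claim about continuous time.

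## Appendix A. Proof of Lemma 2

A real polynomial of degree at most $N$ that is bounded by one on $[-1,1]$ is bounded by $|T_N(z)|\le(2|z|)^N$ at real points $|z|\ge1$, where $T_N$ is the Chebyshev polynomial [19]. Applying this to $y^\top F(\epsilon z)x$ for unit vectors $x,y$ proves (i).

For (ii), the case $N=0$ is trivial. Otherwise, interpolate at the nodes $i/N$, $0\le i\le N$. The absolute values of the coefficients of the $i$-th Lagrange polynomial sum to at most $2^NN^N/(i!\,(N-i)!)$. The sum of these bounds over $i$ is $4^NN^N/N!\le11^N$. Interpolating in each of the $m$ variables gives the claim. ∎

## Appendix B. Proof of Lemma 4

The map $B_{\kappa,k}(e_a)$ sends weight $\omega$ to weight $\omega+e_a$, while the highest weight becomes $\kappa+e_k$. The depth thus changes by $a-k\le m$, which proves the first assertion.

For the second, let $\|x\|=1$. All gaps $\kappa_a-\kappa_{a+1}$ lie in $[j/2,2j]$. Each weight $\omega$ that occurs in $x$ satisfies $|\omega_a-\kappa_a|\le D$ and
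$$\|\kappa\|^2-\|\omega\|^2\le2\kappa^\top(\kappa-\omega)=2\sum_an_a(\kappa_a-\kappa_{a+1})\le4jD .$$
Moreover, $\sum_{a<b}(\kappa_a-\kappa_b)\le s^3j\le jD$. By R2, $\sum_{a,b}\|E_{ab}x\|^2=\operatorname{cas}(\kappa)$. Subtracting the diagonal terms, whose sum is at least $\|\kappa\|^2-4jD$, gives
$$\sum_{a\ne b}\|E_{ab}x\|^2\le5jD.\tag{11}$$

Consider the self-adjoint operator $\Omega=\sum_{a,b}E_{ab}\otimes e_be_a^\top$ on $S_\kappa\otimes\mathbb C^s$. The Casimir operator of this tensor product is $\operatorname{cas}(\kappa)+s+2\Omega$. On the range of $\Pi_k$, the operator $\Omega$ therefore acts as
$$\tfrac12\bigl(\operatorname{cas}(\kappa+e_k)-\operatorname{cas}(\kappa)-s\bigr)=\kappa_k-k .$$
These eigenvalues are at least $j/2$ apart. Since $\Omega(x\otimes e_a)=\sum_bE_{ab}x\otimes e_b$, inequality (11) implies
$$\|(\Omega-\kappa_a+a)(x\otimes e_a)\|^2\le(D+m)^2+5jD\le7jD .$$
Hence, for every $a$,
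$$\|(I-\Pi_a)(x\otimes e_a)\|^2\le\frac{28D}{j}=\frac1{4s^2}.$$
For $a\ne k$ we have $\Pi_k=\Pi_k(I-\Pi_a)$, and so
$$\|\Pi_k(x\otimes\mathbf 1)-x\otimes e_k\|\le\sum_{a=0}^m\|(I-\Pi_a)(x\otimes e_a)\|\le\frac12 .$$
Thus $\|B_{\kappa,k}(\mathbf 1)x\|\ge1/2$. ∎
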